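\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Fwd}{\mathrm{Fwd}}
\newcommand{\Bwd}{\mathrm{Bwd}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title[Exactly reversible step size control]{Higher order integrators with exactly reversible step size control for memory efficient deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reversible integrators make it possible to train a neural ODE without storing its trajectory, and they exist for every order. When the step sizes are chosen by an error test, however, only the individual steps can be inverted. The solver as a whole need not be injective, and all $N$ step sizes are recorded for the backward pass. We show that one auxiliary integer removes this defect. For any reversible one-step method and any error estimate, we construct an explicit accept/reject solver that is a bijection, enforces the tolerance, and recovers its own mesh from its output, using at most $3N$ trial steps in each direction. If the estimate is reliable and Lipschitz, the solver rejects only steps whose estimate is near or above the tolerance. The integer then needs logarithmically many bits plus a term linear in the integration time, and we prove that this term cannot be avoided. For the Yoshida compositions of the asynchronous leapfrog method and smooth vector fields, a second integer reduces the cost to $1+o(1)$ times the least number of steps that the error test allows.
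\end{abstract}

\maketitle

\section{Introduction}

A neural ODE \cite{Chen} defines a deep network as the numerical flow of a differential equation, with one layer per time step. Learning a dynamical system accurately takes many steps, and backpropagation keeps the state at each of them. A reversible integrator avoids this cost. Each of its steps has an explicit inverse, so the states can be recomputed in reverse order while the gradient is accumulated.

The first integrators used in this way for general vector fields have order two. They are the asynchronous leapfrog method (ALF) \cite{Mutze,MALI} and the reversible Heun method \cite{Kidger}. Maslovskaya, Ober-Bl\"obaum, Offen, Singh and Wembe \cite{MOOSW} reached every even order by composing ALF steps. McCallum and Foster \cite{MF} reached every order by coupling two copies of an arbitrary solver. The more recent Runge--Kutta schemes of \cite{EES} need no second copy, but their backward step is only an approximate inverse.

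The methods of \cite{MALI,MOOSW,MF} can be run with adaptive step sizes, but the selection of the steps is not reversible. The backward pass has to be told which steps were accepted, and in \cite{MOOSW} the list $h_1,\dots,h_N$ is saved for this purpose. Memory therefore still grows by one number per layer. Moreover, the adaptive network is not an invertible map, as a normalizing flow would require. It cannot be inverted at a state for which no list is available, and a plain accept/reject rule can send two initial states to the same final state (Section~\ref{sec:collision}).

Reversible step size selection has a long history in geometric integration. Stoffer \cite{Stoffer} and Hairer and Stoffer \cite{HSt} obtain each step size from an implicit equation. The controllers of Huang and Leimkuhler \cite{HL} and of Hairer and S\"oderlind \cite{HS} evolve an auxiliary variable that follows a prescribed monitor function. The latter is fully explicit and exactly reversible. These controllers never reject a step, so they do not enforce a tolerance, and their meshes do not hit prescribed times. For steps obtained by repeated halving, Makino et al.\ \cite{Makino} iterate over whole pieces of the trajectory. Dehnen \cite{Dehnen} examined explicit alternatives, some with auxiliary variables, and found that irreversible changes of the step size remained. The schemes of Hernandez and Dehnen \cite{HD1,HD2}, whose recursive structure is closest to ours, are reversible except at rare ambiguous or inconsistent steps. Adaptive Hamiltonian Monte Carlo methods \cite{WALNUTS,TKB} likewise have to check for failures of reversibility.

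In this paper we strengthen the main result of \cite{MOOSW} from reversibility of each step to reversibility of the entire adaptive solver. Theorem~\ref{th:bijection} gives an explicit accept/reject controller that is an exact bijection, with no assumption on the vector field or on the error estimate. To our knowledge it is the first such controller. Its only additional variable is an integer counter. Theorem~\ref{th:counter} bounds the counter and its effect on the choice of steps, and Theorem~\ref{th:lower} gives a lower bound with the same growth in time. Theorem~\ref{th:main} shows that, for the methods of \cite{MOOSW} of every even order, full reversibility costs asymptotically nothing.

\section{Background}

\subsection{Neural ODE and gradient computations}
We consider
\begin{equation}\label{eq:ode}
\dot z=f(z,t),\qquad z(0)=z_0\in\R^d,\qquad t\in[0,T],
\end{equation}
where $f:\R^d\times\R\to\R^d$ depends on parameters $\theta$. A one-step method acts on a state $x$, which may contain more than $z$. We write $\Psi_I$ for its step across the time interval $I$. On a mesh $I_0,\dots,I_{N-1}$ the network is $x_{n+1}=\Psi_{I_n}(x_n)$. With the mesh held fixed, the gradient of a loss $\ell(x_N)$ is given by
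\begin{equation}\label{eq:adjoint}
\begin{gathered}
\lambda_N=\nabla\ell(x_N),\qquad \lambda_n=\partial_x\Psi_{I_n}(x_n)^\top\lambda_{n+1},\\
\nabla_\theta\ell=(\partial_\theta x_0)^\top\lambda_0+\sum_{n=0}^{N-1}\partial_\theta\Psi_{I_n}(x_n)^\top\lambda_{n+1}.
\end{gathered}
\end{equation}
These formulas use the pairs $(I_n,x_n)$ in reverse order. The method is called \emph{reversible} if every $\Psi_I$ has an explicit inverse. This yields $x_n$ from $x_{n+1}$ once $I_n$ is known.

\subsection{Reversible integrators}
ALF acts on $x=(z,v)$, starting from $x_0=(z_0,f(z_0,0))$. A step of size $h$ from time $t$ consists of the updates
\begin{equation}\label{eq:alf}
z\leftarrow z+\tfrac h2v,\qquad v\leftarrow 2f(z,t+\tfrac h2)-v,\qquad z\leftarrow z+\tfrac h2v .
\end{equation}
Let $\Psi^{[2]}_h$ denote two ALF steps of size $h/2$. With time advancing in each factor, define
\begin{equation}\label{eq:yoshida}
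\Psi^{[p+2]}_h=\Psi^{[p]}_{\alpha h}\circ\Psi^{[p]}_{(1-2\alpha)h}\circ\Psi^{[p]}_{\alpha h},
\qquad \alpha=\bigl(2-2^{1/(p+1)}\bigr)^{-1}.
\end{equation}

\begin{Theorem}[\cite{MOOSW,Yoshida}]\label{th:known}
For every even $p\ge2$, the method $\Psi^{[p]}_h$ is explicit and is inverted by $\Psi^{[p]}_{-h}$. For smooth $f$ it has order $p$ in $(z,v)$.
\end{Theorem}

We need the order statement at every state, including those with $v\ne f(z,t)$. In this form it refers to the system
\begin{equation}\label{eq:ext}
\dot z=f,\qquad \dot v=\partial_tf+(\partial_zf)(2f-v),
\end{equation}
whose solution from $x_0$ is $x(t)=(z(t),\dot z(t))$. The verification is in Appendix~\ref{app:order}.

\subsection{Step size control}\label{sec:setting}
Partition $[0,T]$ into $m$ intervals, called \emph{roots}, whose endpoints include the data times. Fix an integer $D\ge1$. A \emph{cell of level $j$}, for $0\le j\le D$, is an interval obtained from a root by $j$ bisections. The left and right halves of a cell $I$ are denoted by $I'$ and $I''$. There are $M=m2^D$ cells of level $D$. They represent the minimal step size and are always accepted.

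Let $X$ be a set. For each cell $I$ we are given a bijection $\Psi_I:X\to X$ and an estimate $\rho(I,x)\ge0$ of the error per unit time of the step from $x$. The step \emph{passes} if $\rho(I,x)<\eps$, where $\eps>0$ is the tolerance. The classical bisection controller takes the step if it passes, and otherwise treats $I'$ and then $I''$ in the same way. A \emph{trial step} is one evaluation of $\Psi_I$ or $\Psi_I^{-1}$ together with the estimate for that step.

\section{Reversible adaptive architectures}

Suppose that $I$ is rejected at $x$ and that the smaller steps lead to $y$. The backward pass sees only $y$, so it tests $I$ at $\hat x=\Psi_I^{-1}(y)$. This point differs slightly from $x$, and the test may have the opposite outcome there. We correct for this by lowering the tolerance just enough that the backward pass rejects $I$ as well. The total reduction is kept in a counter $w\in\N=\{0,1,2,\dots\}$.

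Choose weights $Q_I>0$ and define the \emph{slack} of a step by
\begin{equation}\label{eq:slack}
s(I,x)=\max\bigl\{0,\ \bigl\lceil Q_I\bigl(1-\rho(I,x)/\eps\bigr)\bigr\rceil\bigr\}.
\end{equation}
For $w\in\N$ we have
\begin{equation}\label{eq:test}
w<s(I,x)\quad\Longleftrightarrow\quad \rho(I,x)<(1-w/Q_I)\,\eps .
\end{equation}
Algorithms~\ref{alg:fwd} and~\ref{alg:bwd} use this as their acceptance test. The forward pass $\Fwd$ applies $\Fwd_I$ to the roots from left to right. The backward pass $\Bwd$ applies $\Bwd_I$ to the roots from right to left.

\begin{algorithm}[ht]
\caption{$\Fwd_I(x,w)$: forward integration across a cell}\label{alg:fwd}
\begin{algorithmic}[1]
\State If $I$ has level $D$ or $w<s(I,x)$, accept $I$ and return $(\Psi_I(x),w)$
\State Otherwise reject $I$ and set $w\leftarrow w-s(I,x)$
\State Set $(x,w)\leftarrow\Fwd_{I'}(x,w)$, then $(x,w)\leftarrow\Fwd_{I''}(x,w)$
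\State Return $\bigl(x,\ w+s(I,\Psi_I^{-1}(x))\bigr)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Bwd_I(x,w)$: backward integration across a cell}\label{alg:bwd}
\begin{algorithmic}[1]
\State If $I$ has level $D$ or $w<s(I,\Psi_I^{-1}(x))$, accept $I$ and return $(\Psi_I^{-1}(x),w)$
\State Otherwise reject $I$ and set $w\leftarrow w-s(I,\Psi_I^{-1}(x))$
\State Set $(x,w)\leftarrow\Bwd_{I''}(x,w)$, then $(x,w)\leftarrow\Bwd_{I'}(x,w)$
\State Return $\bigl(x,\ w+s(I,x)\bigr)$
\end{algorithmic}
\end{algorithm}

Updating a control variable by differences of a monitor is the idea of the integrating controller of \cite{HS}. A nonnegative variable that absorbs discrepancies also recalls the demon of Creutz \cite{Creutz} and the integer buffer used for reversible training in \cite{Maclaurin}. Here the update is attached to the rejected cells, which makes it compatible with a strict error test.

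\begin{Theorem}\label{th:bijection}
Let $X$, $\Psi_I$, $\rho$, $\eps$ and the weights $Q_I$ be arbitrary, as above.
\begin{enumerate}
\item[(a)] $\Fwd$ is a bijection of $X\times\N$ with inverse $\Bwd$. Started from $\Fwd(x,w)$, the backward pass undoes the accepted steps of the forward pass one by one, in reverse order.
\item[(b)] Every accepted step of level less than $D$ passes the error test.
\item[(c)] If $N$ steps are accepted, each pass makes at most $3N-2m$ trial steps. Between trial steps it keeps only one state, the counter and its position in the tree of cells.
\item[(d)] If $X=\R^n$, the $\Psi_I$ are volume preserving homeomorphisms and $\rho(I,\cdot)$ is Borel, then $\Fwd$ preserves the product of Lebesgue measure and counting measure.
\end{enumerate}
\end{Theorem}

The proof rests on the fact that line 2 maps the rejected pairs $(x,w)$ bijectively onto all of $X\times\N$, so that the same counter can be used again on the next level. It is given in Appendix~\ref{app:bijection}.

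A large counter would cause needless rejections. To exclude this, let $X\subset\R^n$ and let $\Psi_I$ approximate the exact flow $\varphi_I$ of an equation $\dot x=G(x,t)$. Assume that $G$ is continuous and $L$-Lipschitz in $x$ on $\R^n$, and that the roots have length at most $1/L$. We make two assumptions, with constants $\kappa\ge1$ and $\Lambda_0,\dots,\Lambda_{D-1}>0$.
\begin{enumerate}
\item[(A1)] If $\rho(I,x)<\eps$ or $I$ has level $D$, then $|\Psi_I(x)-\varphi_I(x)|\le\kappa\eps|I|$.
\item[(A2)] If $I$ has level $j<D$, then $|\rho(I,x)-\rho(I,y)|\le\Lambda_j(|x-y|+\eps|I|)$.
\end{enumerate}
Assumption (A1) is the usual reliability of the error test. The term $\eps|I|$ in (A2) leaves room for rounding. Both are needed only at the states from which Algorithm~\ref{alg:fwd} takes a step or evaluates a slack. Put $\Lambda=\sum_j\Lambda_j$.

\begin{Theorem}\label{th:counter}
Assume \textup{(A1)} and \textup{(A2)}, and let $0<\delta<1$. Set
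\[
\gamma=\frac{13\kappa\Lambda}{\delta},\qquad Q_{[a,b]}=\frac{2M}{\delta}\,\e^{\gamma a}.
\]
Then the forward pass from $(x_0,0)$ has the following properties.
\begin{enumerate}
\item[(a)] A cell $I$ is rejected at $x$ only if $\rho(I,x)\ge(1-\delta)\eps$.
\item[(b)] The counter never exceeds $2M\e^{\gamma T}$. It therefore has at most
\[
\log_2M+2+19\,\kappa\Lambda T/\delta
\]
binary digits.
\item[(c)] At every mesh point, $|x_n-x(t_n)|\le\kappa\eps\,t_n\e^{Lt_n}$.
\end{enumerate}
If $\gamma T\le1$, the same holds with the constant weights $Q_I=2M/\delta$.
\end{Theorem}

Thus each decision agrees with that of the classical controller at the same state, unless the estimate lies in $[(1-\delta)\eps,\eps)$. The reason is that a rejected cell raises the counter only if the step from $\hat x$ passes, and then (A1) forces $\hat x$ to be close to $x$. The details are in Appendix~\ref{app:counter}.

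The term $\log_2M$ in (b) is the number of bits needed to write down the current time. The last term is optimal up to its numerical factor, even among controllers with unlimited computing time.

\begin{Theorem}\label{th:lower}
For all $\eps,\Lambda,T>0$, $\kappa\ge1$ and $0<\delta<1$ there are a linear equation on $\R^2$, a system of cells, area preserving maps $\Psi_I$ and an estimate $\rho$ that satisfy the assumptions of Theorem~\ref{th:counter} and have the following property. Let a measurable rule assign to each initial state a mesh of cells and a label in $\{1,\dots,W\}$. Suppose that it accepts only steps with $\rho<\eps$ and bisects only cells with $\rho\ge(1-\delta)\eps$. If the final state and the label determine the initial state, then
\[
W\ge\exp\bigl(\kappa\Lambda T/(2\delta)\bigr).
\]
\end{Theorem}

The proof in Appendix~\ref{app:lower} compares areas, as is done for data rate bounds in control theory \cite{TM}. The bound concerns the worst case under (A1) and (A2), and is not a statement about ALF in particular.

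\begin{remark}\label{rem:reset}
The constants $\kappa$ and $\Lambda$ need not be known in advance. Use the constant weight $Q=2M/\delta$. Whenever $w>\delta Q$ on entering a cell, append the cell and $w$ to a list and reset $w$ to $0$. The backward pass restores $w$ when it has finished that cell. Property (a) of Theorem~\ref{th:counter} then holds with no assumptions. Under (A1) and (A2) the list has at most $\frac12+7\kappa\Lambda T/\delta$ entries, however large $N$ is (Appendix~\ref{app:counter}).
\end{remark}

\begin{remark}
The backward pass must reproduce the slacks exactly, so an implementation should use fixed point arithmetic, as in \cite{JANUS}. If $z$ and $v$ lie on a lattice and the terms $\frac h2v$ and $2f$ in \eqref{eq:alf} are rounded to it, each update is a bijection of the lattice. Since $X$ is an arbitrary set, Theorem~\ref{th:bijection}(a)--(c) then holds bit for bit, provided $f$ and $s$ are evaluated deterministically.
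\end{remark}

\paragraph{Adaptive stepping at optimal cost}
Bisection restricts the available step sizes, and rejections cost trial steps. For smooth problems both losses can be removed by choosing the roots adaptively. We do this with an integer version of the controller of \cite{HS}, while Algorithm~\ref{alg:fwd} continues to enforce the tolerance.

Let $p\ge2$ be even and $\Psi=\Psi^{[p]}$. Let $\widehat\Psi$ be an explicit method that, for smooth $f$, is smooth and has order at least $p+1$ for \eqref{eq:ext}. Examples are $\Psi^{[p+2]}$ and the Richardson extrapolation of $\Psi$. For any interval $I$ put
\begin{equation}\label{eq:rho}
\rho(I,x)=|\Psi_I(x)-\widehat\Psi_I(x)|/|I| .
\end{equation}
Fix $D\ge1$, a constant weight $Q$, and finitely many data times, including $0$ and $T$. Let $H=\eps^{1/(3p)}$. Cut each interval between consecutive data times into the fewest equal \emph{blocks} of length at most $H$. For a block $B$ define the predicted number of steps
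\[
\nu(B,x)=\Bigl\lceil |B|\,\eps^{-1/p}\bigl(\rho(B,x)\,|B|^{-p}+\sqrt H\,\bigr)^{1/p}\Bigr\rceil .
\]
The solver acts on $(x,w,u)\in\R^{2d}\times\N\times\Z$ and applies Algorithm~\ref{alg:block} to the blocks from left to right.

\begin{algorithm}[ht]
\caption{Forward integration across a block $B$}\label{alg:block}
\begin{algorithmic}[1]
\State Set $u\leftarrow u+\nu(B,x)$
\State Cut $B$ into $\max\{u,1\}$ equal roots and apply $\Fwd$ on them to $(x,w)$
\State Set $u\leftarrow u-\nu(B,\Psi_B^{-1}(x))$
\end{algorithmic}
\end{algorithm}

For smooth $f$, Taylor's formula gives a smooth function $E$ with
\begin{equation}\label{eq:E}
\rho([t,t+h],x)=h^p\,|E(t,h,x)| .
\end{equation}
If the solution of \eqref{eq:ode} exists on $[0,T]$, we set $J=\int_0^T|E(t,0,x(t))|^{1/p}\,dt$.

\begin{Theorem}\label{th:main}
For every even $p\ge2$ the following statements hold.
\begin{enumerate}
\item[(a)] For every $f$ and every $\eps>0$, the solver is a bijection of $\R^{2d}\times\N\times\Z$. Its inverse is explicit and retraces the accepted steps without any stored step sizes. The mesh contains the data times, and every accepted step of level less than $D$ passes the error test.
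\item[(b)] Let $f$ be smooth, let the solution exist on $[0,T]$, and let $J>0$. Start from $(x_0,0,0)$. As $\eps\to0$, each pass makes $(1+o(1))J\eps^{-1/p}$ trial steps, the error at the mesh points is $O(\eps)=O(N^{-p})$, and $w$ and $u$ need $O(\log N)$ bits.
\item[(c)] Under the same assumptions, consider any family of meshes on which all steps of the numerical solution from $x_0$ pass the test, and whose largest step tends to zero with $\eps$. These meshes have at least $(1-o(1))J\eps^{-1/p}$ steps.
\end{enumerate}
\end{Theorem}

By (c), a controller that stores its step sizes gains nothing in the leading term of the cost. The proof, in Appendix~\ref{app:main}, shows that the drift of $u$ stays below the safety margin provided by $\sqrt H$.

\medskip
\paragraph{Gradient computations}
Each time the backward pass accepts a cell, it has produced the next pair $(I_n,x_n)$ required in \eqref{eq:adjoint}. The adjoint and the gradient are updated at once, and the pair is discarded. Loss terms at the data times are added to the adjoint when these times are reached. The result is the gradient that backpropagation gives on the accepted mesh, as in \cite{MOOSW}.

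\medskip
\paragraph{Costs comparison}
Table~\ref{tab:costs} lists what each approach carries, besides the state, in order to recover the mesh.

\begin{table}[ht]
\caption{Recovery of an adaptive mesh with $N$ steps}\label{tab:costs}
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
Approach & Enforces tolerance & Extra data & Trial steps per pass\\
\hline
Stored steps \cite{MALI,MOOSW,MF} & yes & $N$ numbers & at least $N$\\
Implicit control \cite{Stoffer,HSt} & yes & none & $N$ nonlinear solves\\
Integrating control \cite{HS} & no & one real & $N$\\
Theorem~\ref{th:bijection} & yes & one integer & at most $3N$\\
Theorem~\ref{th:main} & yes & two integers & $(1+o(1))N$, smooth $f$\\
\hline
\end{tabular}
\end{table}

\section{Examples}

The examples below are analytic. We report no numerical experiments.

\subsection{A linear equation}\label{sec:collision}
For $\dot z=z$, the method $\Psi^{[2]}_h$ acts on $(z,v)$ by the matrix
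\[
A_h=\begin{pmatrix}1+h+h^2/2 & h^3/8\\ 2h & 1-h+h^2/2\end{pmatrix}.
\]
Take the single root $I=[0,1]$, $D=1$, the tolerance $\eps=600/4096$ and the step doubling estimate $\rho(I,x)=|(A_{1/2}^2-A_1)x|_\infty$. For $x=(1,1)$ and $\hat x=(\frac{519}{512},\frac{161}{128})$ one finds
\[
\rho(I,x)=\tfrac{640}{4096},\qquad \rho(I,\hat x)=\tfrac{555}{4096},\qquad
A_{1/2}^2\,x=A_1\hat x=\bigl(\tfrac{689}{256},\tfrac{85}{32}\bigr)=:y .
\]
The classical controller bisects at $x$ and accepts at $\hat x$, so it maps both points to $y$. With $Q_I=600$ the slacks are $s(I,x)=0$ and $s(I,\hat x)=45$. Hence $\Fwd(x,0)=(y,45)$ and $\Fwd(\hat x,0)=(y,0)$, and the backward test $w<45$ tells the two cases apart.

\subsection{Lipschitz vector fields}
Theorem~\ref{th:counter} needs no smoothness, which matters for ReLU networks. Suppose that $|f|\le f_{\max}$ and
\[
|f(z,t)-f(\tilde z,\tilde t)|\le L(|z-\tilde z|+|t-\tilde t|).
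\]
Since \eqref{eq:ext} involves derivatives of $f$, we use instead the duplicated system of \cite{Pihajoki,BE}. Its state is $x=(y,z)$, with $G(x,t)=(f(z,t),f(y,t))$ and $x_0=(z_0,z_0)$. Let $\Psi$ be obtained by the recursion \eqref{eq:yoshida} from the symmetric step
\[
y\leftarrow y+\tfrac h2f(z,t),\qquad z\leftarrow z+hf(y,t+\tfrac h2),\qquad y\leftarrow y+\tfrac h2f(z,t+h).
\]
It is explicit and reversible, and has any prescribed even order $p$ for smooth $f$. For $I=[a,b]$ let $P$ be the dense output polynomial of a fixed explicit continuous Runge--Kutta method of order $p$ for $G$, with $P(a)=x$. Following the idea of defect control \cite{Enright}, put
\begin{equation}\label{eq:defect}
\rho(I,x)=\frac{|\Psi_I(x)-P(b)|}{|I|}+\max_{t\in I}|\dot P(t)-G(P(t),t)| .
\end{equation}
For a ReLU network the defect is piecewise polynomial in $t$, so its maximum can be computed.

\begin{Corollary}\label{cor:lip}
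Let $\eps\le\frac12$, $0<\delta<1$, and let the roots have length at most $1/L$. There are a depth $D$ and weights $Q_I$ such that the following holds for every $f$ as above, in the forward pass from $(x_0,0)$. All accepted steps pass the test, all rejected cells have $\rho\ge(1-\delta)\eps$, and the error is at most $\eps T\e^{1+LT}$. The counter has
\[
O\Bigl(\log m+\Bigl(1+\frac{LT}{\delta}\Bigr)\log\frac{1+f_{\max}}{\eps}\Bigr)
\]
bits, with a constant that depends only on the two methods.
\end{Corollary}

The bound is independent of the dimension and of the number of kinks of $f$ that the trajectory crosses. The proof is in Appendix~\ref{app:lip}.

\subsection{Time reversible systems}
Suppose that $\Psi_I=\Psi_h$ and $\rho(I,\cdot)=\rho_h$ depend only on $h=|I|$, and that an involution $R$ satisfies $\Psi_h^{-1}=R\Psi_hR$ and $\rho_h\circ R\Psi_h=\rho_h$. An example is the Verlet method, with $R$ the reversal of momenta and $\rho_h$ the absolute energy error divided by $h$. Take equal roots and constant weights. Then $s(I,\Psi_I^{-1}(y))=s(I,Ry)$, and induction on the level gives
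\[
\Fwd^{-1}=R\circ\Fwd\circ R,
\]
where $R$ leaves $w$ unchanged. This is a scheme with a global power-of-two step size that is exactly time reversible, so the exceptional steps of \cite{HD1,HD2} do not occur. We do not treat the individual step sizes for different particles that are the main concern of \cite{Dehnen}.

\section{Conclusion}
Accept/reject error control is compatible with exact, explicit reversibility at every order. One integer replaces the list of step sizes, its length grows with the integration time at the optimal rate, and a second integer makes the overhead vanish asymptotically for smooth problems. The construction leaves the underlying integrator unchanged, so it does not improve the limited stability of ALF on dissipative problems. Its performance in training and its extension to stochastic equations remain to be studied.

\appendix

\section{Order of the composed methods}\label{app:order}
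By \eqref{eq:alf}, the map $\Psi^{[2]}_h$ sends $(z,v)$ to $\bigl(z+\frac h2(g_1+g_2),\ v+2(g_2-g_1)\bigr)$, where
\[
g_1=f(z+\tfrac h4v,\ t+\tfrac h4),\qquad g_2=f(z+hg_1-\tfrac h4v,\ t+\tfrac{3h}4).
\]
Since $2(g_2-g_1)=h\bigl(\partial_tf+(\partial_zf)(2f-v)\bigr)+O(h^2)$, the method is consistent with \eqref{eq:ext} at every $(z,v)$. It is symmetric, because replacing $h$ by $-h$ undoes \eqref{eq:alf}. We regard $t$ as a state variable and use two classical facts \cite[Theorems II.3.2 and II.4.1]{HLW}. A symmetric method has even order. If a method has order $p$, and $\sum c_i=1$ and $\sum c_i^{p+1}=0$, then its composition with step sizes $c_ih$ has order at least $p+1$. The composition \eqref{eq:yoshida} is symmetric and satisfies these conditions. By induction, $\Psi^{[p]}$ has order $p$ for \eqref{eq:ext}.

\section{Analysis of the counter}

\subsection{Proof of Theorem~\ref{th:bijection}}\label{app:bijection}
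(a) We show by downward induction on the level that $\Fwd_I$ and $\Bwd_I$ are mutually inverse bijections of $X\times\N$ and that $\Bwd_I$ retraces the steps of $\Fwd_I$. At level $D$ they are $\Psi_I\times\mathrm{id}$ and its inverse. For a cell of smaller level put
\[
s^+(x)=s(I,x),\qquad s^-(x)=s(I,\Psi_I^{-1}(x)),
\]
and define subsets of $X\times\N$ by
\[
\mathcal A^\pm=\{(x,w):w<s^\pm(x)\},\qquad \mathcal R^\pm=\{(x,w):w\ge s^\pm(x)\}.
\]
Since $s^-\circ\Psi_I=s^+$, the map $\Psi_I\times\mathrm{id}$ is a bijection from $\mathcal A^+$ to $\mathcal A^-$. It equals $\Fwd_I$ on $\mathcal A^+$, and its inverse equals $\Bwd_I$ on $\mathcal A^-$. The shifts $S^\pm(x,w)=(x,w-s^\pm(x))$ are bijections from $\mathcal R^\pm$ onto $X\times\N$, and
\begin{align*}
\Fwd_I&=(S^-)^{-1}\circ\Fwd_{I''}\circ\Fwd_{I'}\circ S^+ &&\text{on }\mathcal R^+,\\
\Bwd_I&=(S^+)^{-1}\circ\Bwd_{I'}\circ\Bwd_{I''}\circ S^- &&\text{on }\mathcal R^-.
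\end{align*}
By the induction hypothesis these are mutually inverse bijections between $\mathcal R^+$ and $\mathcal R^-$. In particular, the backward pass rejects $I$ exactly when the forward pass did. In that case it starts $\Bwd_{I''}$ from the output of $\Fwd_{I''}$, so it retraces the same steps. Composing over the roots proves (a).

(b) This follows from \eqref{eq:test} and $w\ge0$.

(c) The visited cells form $m$ full binary trees with $N$ leaves in total, so $N-m$ cells are rejected. An accepted cell costs one trial step and a rejected cell costs two, which gives $3N-2m$. The only local variable that survives a recursive call is $I$, and $I$ is determined by either of its halves. No stack is therefore needed.

(d) The pairs $(x,w)$ with a given $w$, a given mesh and a given final counter form a Borel set. There are countably many such sets, and on each of them $\Fwd$ acts on $x$ by a fixed volume preserving homeomorphism. By (a) their images partition $X\times\N$. \qed

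\subsection{Proof of Theorem~\ref{th:counter}}\label{app:counter}
By Theorem~\ref{th:bijection}(b) and (A1), an accepted step across a cell $K$ has local error at most $\kappa\eps|K|$. The exact flow over a time $\tau$, in either direction, has Lipschitz constant at most $\e^{L\tau}$. Transporting the local errors to time $t_n$ and adding them gives (c).

\emph{The contribution of one cell.} Let $I=[a,b]$ have level $j$ and be rejected at $x$. Let $y$ be the state reached at time $b$, and put $\hat x=\Psi_I^{-1}(y)$. Lines 2 and 4 of Algorithm~\ref{alg:fwd} together change the counter by $\Delta_I=s(I,\hat x)-s(I,x)$. We claim that
\begin{equation}\label{eq:Delta}
\Delta_I\le1+\tfrac{13}2\,\kappa\Lambda_jQ_I|I| .
\end{equation}
This is clear if $s(I,\hat x)=0$, so assume that $s(I,\hat x)>0$. Then $\rho(I,\hat x)<\eps$.

Let the accepted steps inside $I$ pass through the states $x=\xi_0,\dots,\xi_r=y$ at the times $a=\tau_0<\dots<\tau_r=b$. Let $\chi_i$ be the exact flow from time $\tau_i$ back to time $a$. Its Lipschitz constant is at most $\e$, because $L|I|\le1$. Since $\chi_{i-1}=\chi_i\circ\varphi_{[\tau_{i-1},\tau_i]}$,
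\[
|\chi_i(\xi_i)-\chi_{i-1}(\xi_{i-1})|\le\e\,|\xi_i-\varphi_{[\tau_{i-1},\tau_i]}(\xi_{i-1})|\le\e\kappa\eps(\tau_i-\tau_{i-1}).
\]
Summation gives $|\varphi_I^{-1}(y)-x|\le\e\kappa\eps|I|$. The single step from $\hat x$ to $y$ passes the test, so (A1) also gives $|\varphi_I^{-1}(y)-\hat x|\le\e\kappa\eps|I|$. Hence $|x-\hat x|\le2\e\kappa\eps|I|$. By \eqref{eq:slack} and (A2),
\[
\Delta_I\le1+\frac{Q_I}{\eps}\bigl(\rho(I,x)-\rho(I,\hat x)\bigr)\le1+(2\e\kappa+1)\Lambda_jQ_I|I| .
\]
As $\kappa\ge1$ and $2\e+1<\frac{13}2$, this proves \eqref{eq:Delta}.

\emph{Summation.} Write $Q_{[a,b]}=Q(a)$. For both choices of weights, $Q$ is nondecreasing, $Q(0)=2M/\delta$, and
\[
\int_0^tQ(\tau)\,d\tau\le Q(t)/\gamma\qquad(0\le t\le T).
\]
Consider any moment of the forward pass, and let $t$ be the time reached so far. Rejected cells for which line 4 has not yet been executed have only lowered the counter. Thus $w\le\sum\Delta_I$, where the sum runs over the rejected cells that are finished. There are fewer than $M$ of these. Those of a given level lie in $[0,t]$ and do not overlap, so for each level $\sum Q_I|I|\le\int_0^tQ$. By \eqref{eq:Delta},
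\[
w\le M+\frac{13\kappa\Lambda}{2\gamma}\,Q(t)=\frac\delta2Q(0)+\frac\delta2Q(t)\le\delta Q(t).
\]
This proves (b), since $13/\ln2<19$. When $I=[a,b]$ is tested we have $t=a$, so $w\le\delta Q_I$, and (a) follows from \eqref{eq:test}. \qed

\smallskip
In the variant of Remark~\ref{rem:reset}, the bound \eqref{eq:Delta} still holds, because its proof uses only the accuracy of the accepted steps and (A1), (A2). The final counter is nonnegative, so the resets remove at most $\sum\Delta_I\le M+\frac{13}2\kappa\Lambda TQ$ in total. Each reset removes more than $\delta Q=2M$, which gives the stated bound on their number.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Put $r=\delta\eps/(2\Lambda)$ and $L=\kappa\Lambda/(2\delta)$, so that $4rL=\kappa\eps$. Write $x=(\xi,\zeta)$ and let $G(x)=(L\xi,-L\zeta)$. Take $D=1$ and equal roots of a length $h$ with $\e^{Lh}\le4/3$. Define
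\[
\Psi_I(\xi,\zeta)=\bigl(c_I+\e^{L|I|}(\xi-c_I),\ \e^{-L|I|}\zeta\bigr),
\]
where $c_I=-2r$ for roots and $c_I=2r$ for their halves. These maps preserve area. Their local error is $2r(\e^{L|I|}-1)\le4rL|I|=\kappa\eps|I|$, so (A1) holds. Let $\rho=0$ on the halves, and on the roots let
\[
\rho(I,x)=\max\{0,\ (1-\delta/2)\eps+\Lambda\xi\}.
\]
Then (A2) holds with $\Lambda_0=\Lambda$. The rule may accept a root only if $\xi<r$, and may bisect it only if $\xi\ge-r$.

The strip $|\xi|\le2r$ is invariant under every permitted choice. Indeed, if $-2r\le\xi<r$ and the root is accepted, the new value is $-2r+\e^{Lh}(\xi+2r)\in[-2r,2r]$. If $-r\le\xi\le2r$ and the root is bisected, the new value is $2r+\e^{Lh}(\xi-2r)\in[-2r,2r]$. So the rule maps $U=[-2r,2r]\times[-1,1]$ into
\[
V=[-2r,2r]\times[-\e^{-LT},\e^{-LT}].
\]
Fix a label and divide the points of $U$ with this label according to their mesh. There are finitely many pieces, each is moved by an area preserving affine map, and the images are disjoint by hypothesis. These points therefore occupy an area of at most $|V|$. Summing over the labels gives $|U|\le W|V|$, that is, $W\ge\e^{LT}$. \qed

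\section{Proof of Theorem~\ref{th:main}}\label{app:main}

(a) Lines 1 and 3 of Algorithm~\ref{alg:block} shift $u$ by a function of $x$ and leave $(x,w)$ unchanged. Line 2 leaves $u$ unchanged and, for each $u$, is a bijection in $(x,w)$ by Theorem~\ref{th:bijection}. The inverse adds $\nu(B,\Psi_B^{-1}(x))$ to $u$, applies $\Bwd$ on $\max\{u,1\}$ equal roots, and subtracts $\nu(B,x)$. The other claims follow from Theorem~\ref{th:bijection} and the choice of the blocks.

(b) Let $\eps$ be small. Constants below are positive and do not depend on $\eps$ or on the block. We have $\eps^{-1/p}=H^{-3}$, and there are $O(H^{-1})$ blocks, with lengths in $[H/2,H]$.

Whatever the controller does, all steps have length at most $H$. By Appendix~\ref{app:order} and the convergence theorem for one-step methods on arbitrary meshes \cite[Section II.3]{HNW}, the computed states are within $O(H^p)$ of $x(t)$. We may therefore work in a fixed compact neighbourhood of the solution, on which $E$, $\Psi_B^{-1}$ and the exact flow are Lipschitz.

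\emph{Drift of $u$.} Let $x$ and $y$ be the states at the two ends of a block $B=[a,b]$. Put $\hat x=\Psi_B^{-1}(y)$ and
\[
\eta_B=\rho(B,x)|B|^{-p}=|E(a,|B|,x)|.
\]
Both $y$ and $\Psi_B(x)$ are within $O(H^{p+1})$ of $\varphi_B(x)$, so $|\hat x-x|=O(H^{p+1})$. The function $\eta\mapsto(\eta+\sqrt H)^{1/p}$ has Lipschitz constant at most $H^{-1/2}$ on $[0,\infty)$. Hence
\[
|\nu(B,x)-\nu(B,\hat x)|\le1+C\,H\cdot H^{-3}\cdot H^{-1/2}\cdot H^{p+1}=1+CH^{p-3/2}=O(1).
\]
It follows that $u=O(H^{-1})$ at every block boundary. The value of $u$ after line 1 is therefore
\begin{equation}\label{eq:nB}
n_B=|B|\,H^{-3}\Bigl[(\eta_B+\sqrt H)^{1/p}+O(H)\Bigr].
\end{equation}

\emph{No root is rejected.} Since $\eta_B$ is bounded, the mean value theorem gives
\[
(\eta_B+\sqrt H)^{1/p}-(\eta_B+\tfrac12\sqrt H)^{1/p}\ge c\sqrt H .
\]
For small $\eps$ this exceeds the term $O(H)$ in \eqref{eq:nB}. Thus $n_B\ge1$, and the root length $h=|B|/n_B$ satisfies
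\begin{equation}\label{eq:h}
h^p\le\frac{\eps}{\eta_B+\frac12\sqrt H}.
\end{equation}
Let $I=[t,t+h]$ be a root in $B$ and let $\xi$ be the computed state at time $t$. The point $(t,h,\xi)$ is within $O(H)$ of $(a,|B|,x)$. By \eqref{eq:E} and \eqref{eq:h},
\[
\rho(I,\xi)\le h^p(\eta_B+CH)<\eps .
\]
By \eqref{eq:test} the root is accepted if $w=0$, and then $w$ remains $0$. By induction every root is accepted.

\emph{Cost and error.} We have $\eta_B=|E(a,0,x(a))|+O(H)$. By \eqref{eq:nB} and the convergence of Riemann sums,
\[
N=\sum_Bn_B=(J+o(1))\,\eps^{-1/p}.
\]
Lines 1 and 3 add two trial steps per block, which is $O(H^{-1})=o(N)$ in total. The backward pass has the same cost. Moreover $w=0$ and $u=O(H^{-2})$ throughout, so both need $O(\log N)$ bits.

Since $\widehat\Psi$ has order at least $p+1$, the local error of an accepted step is at most $h\eps+Ch^{p+2}$. By \eqref{eq:h} and $h\le H$ we have $h^{p+1}\le2\eps\sqrt H$. The local errors are thus $O(\eps h)$, and transporting them with the exact flow gives a global error $O(\eps)$.

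(c) Let the mesh have points $t_n$ and step sizes $h_n$. By \eqref{eq:E}, a step that passes satisfies $h_n|E(t_n,h_n,x_n)|^{1/p}<\eps^{1/p}$. Hence
\[
N\eps^{1/p}>\sum_nh_n\,|E(t_n,h_n,x_n)|^{1/p}.
\]
As the largest step tends to zero, $x_n-x(t_n)\to0$ uniformly, and the right-hand side tends to $J$. \qed

\section{Proof of Corollary~\ref{cor:lip}}\label{app:lip}
We use the Euclidean norm, so that $G$ is $L$-Lipschitz in $x$. The constant $C\ge1$ depends only on the coefficients of the two methods. Call the values of $f$ used in $\Psi_I(x)$ and in $P$ \emph{slopes}. By consistency, each of the two components of
\[
\frac{\Psi_I(x)-x}{|I|},\qquad \frac{P(b)-x}{|I|},\qquad \dot P(t)
\]
is a combination of slopes, with bounded coefficients that sum to one.

The arguments of the slopes, and the points $(P(t),t)$, differ from the corresponding components of $(x,a)$ by at most $C(1+f_{\max})|I|$. The three expressions above and $G(P(t),t)$ therefore all differ from $G(x,a)$ by at most $CL(1+f_{\max})|I|$. For a cell of level $j$ this gives, after enlarging $C$,
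\[
\rho(I,x)\le C(1+f_{\max})2^{-j}.
\]
With $D=\lceil\log_2(2C(1+f_{\max})/\eps)\rceil$, every step of level $D$ passes the test.

By Gronwall's inequality and $L|I|\le1$,
\[
|P(b)-\varphi_I(x)|\le\e\,|I|\max_{t\in I}|\dot P(t)-G(P(t),t)|.
\]
So $|\Psi_I(x)-\varphi_I(x)|\le\e\,|I|\,\rho(I,x)$, and (A1) holds with $\kappa=\e$.

Using $L|I|\le1$ again, induction over the stages shows that the arguments of the slopes and the points $P(t)$ are $C$-Lipschitz functions of $x$. The slopes and $G(P(t),t)$ are then $CL$-Lipschitz in $x$. By \eqref{eq:defect}, (A2) holds with $\Lambda_j=CL$ for a larger $C$. The corollary now follows from Theorem~\ref{th:bijection}(b) and Theorem~\ref{th:counter}, with $\Lambda=CLD$ and $\log_2M=\log_2m+D$. \qed

\end{document}
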